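# THE APPARENT DIRAC MULTIPLIER IN STATE CONSTRAINED ELLIPTIC CONTROL: SLITS, ELLIPSOIDS AND THE LAVRENTIEV THRESHOLD AT FIRST CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of a semilinear Poisson equation with constant state bounds and a Lipschitz target is considered. In computations, the Lavrentiev-regularized multipliers of such problems can appear to converge to a Dirac measure, although the limit has no atoms. The true structure is determined in the regime where a nondegenerate maximum of the state is just cut off by the bound, so that the multiplier has small mass $m$ nearby. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the negative Hessian at the maximum. In the plane, if $\lambda_1<\lambda_2$, the active set near the maximum is exactly one arc, of length $\exp(-(4\pi\lambda_1+o(1))/m)$. It carries the arcsine law up to an exponentially small relative error. In three dimensions the rescaled multiplier converges to the equilibrium measure of an ellipsoid, which is flat precisely if $\lambda_3\ge\lambda_1+\lambda_2$. The Lavrentiev parameter needed to resolve these structures is identified, in the plane on a logarithmic scale. As an application, planar optimal controls for $C^\infty$ targets can violate any prescribed modulus of continuity, and the regularization error need not have any order above $1/2$.

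**Key words.** Active set, biharmonic obstacle problem, equilibrium measure, Lagrange multiplier, Lavrentiev regularization, optimal regularity, state constraints.

**AMS subject classifications.** 31A15, 35J86, 49K20, 49N60.

## 1. Introduction.

The multiplier of a pointwise state constraint is a measure [5]. How strongly it concentrates governs the regularity of the optimal control, and with it the errors of regularization and discretization. We study this concentration for the problem

$$
(P_\varepsilon)\qquad
\begin{cases}
\text{minimize } J(u,y)=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\
\text{subject to } -\Delta y+d(y)=u \text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\\
\qquad\qquad\quad y_a\le \varepsilon u+y\le y_b \text{ in }\Omega,
\end{cases}
$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, and $y_a<0<y_b$ are constants. The case $\varepsilon=0$ is the state constrained problem, and $\varepsilon>0$ gives its Lavrentiev regularization.

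Hintermüller, Tröltzsch and Yousept [12] proved mesh-independence of a semismooth Newton method for fixed $\varepsilon>0$, under strict complementarity and a second order condition. Their final aim is the limit $\varepsilon\to0$, in which their iteration counts deteriorate; see also [13, 16]. For their Example 3 they report that the multipliers approach Dirac measures, with plots down to $\varepsilon=10^{-9}$. Isolated active points are also where the worst regularization rates are typically observed [11].

However, Casas, Mateos and Vexler [6] later showed, for linear state equations and regular bounds, that the optimal control lies in $H_0^1\cap L^\infty$. Hence the multiplier has no atoms. The same obstruction applies to the semilinear example of [12]; see Lemma 3.1. This leaves two questions. What is the object that looks like a Dirac measure, and how small must $\varepsilon$ be for it to become visible?

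We answer them at *first contact*. The basic instance is the following. A solution of the unconstrained problem satisfies the second order sufficient condition and has a single nondegenerate maximum, whose negative Hessian has eigenvalues $\lambda_1\le\dots\le\lambda_n$. The bound $y_b$ is placed at a small distance $\delta$ below this maximum. The multiplier, divided by $\alpha$, then has a mass $m$ asymptotically proportional to $\delta$. For nondecreasing $d\in C^3$ and Lipschitz $y_d$ we prove the following as $m\to0$.

- Let $n=2$, $\varepsilon=0$ and $\lambda_1<\lambda_2$. The active set is a single $C^{2,1}$ arc of length $\ell=\exp(-(4\pi\lambda_1+o(1))/m)$. The multiplier has the arcsine density up to a relative error $O(\ell/m)$. The control has Hölder exponent exactly $1/2$ (Theorem 4.2).
- Let $n=3$ and $\varepsilon=0$. After rescaling by $1/m$, the normalized multiplier converges to the equilibrium measure of an ellipsoid determined by the $\lambda_i$. The ellipsoid is solid if the $\lambda_i$ satisfy the strict triangle inequality, and a flat disc otherwise (Theorem 4.1).
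- The regularized multipliers follow the same limit laws if $\varepsilon$ is well below the squared diameter of the true active set. If $\varepsilon\to0$ stays well above it, they are paraboloid caps, whose height in the plane is of order $\sqrt m/\varepsilon$ (Theorems 4.1 and 5.1). In the plane, "well below" and "well above" refer to the scale $m\log(1/\varepsilon)$.

Thus, in the plane, the multipliers keep concentrating until $\varepsilon$ is exponentially small in $1/m$. By accumulating infinitely many arcs we also obtain a linear-quadratic planar problem with $C^\infty$ target whose optimal control is not Hölder continuous (Theorem 6.1). Hence the $H^1$-regularity of [6] is optimal in the Sobolev scale. The example also shows that the familiar regularization order $1/2$, cf. [7], cannot be raised by smoothness of the data alone.

Earlier descriptions of the multiplier, such as [2], assume that the active set has a regular geometry. Here the geometry is derived from the data. Locally, $(P_0)$ is an obstacle problem for $\Delta^2$. For that problem, Frehse [8, 9] proved $H^3$- and $C^{1,1}$-regularity. Caffarelli and Friedman [3] proved $C^2$-regularity in the plane, and showed that the contact set is contained in a $C^1$ curve where the Laplacian of the gap is positive. We use their argument for bounding the potential of the multiplier. As far as we know, the use of small radial contact sets against a priori moduli of continuity also goes back to [3]. Aleksanyan [1] gave a solution that is exactly $C^{2,1/2}$.

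Elliptic contact zones of an indented plate were computed by Galin [10] under a small-zone approximation, and we regard the planar model solutions below as classical. Our plane wave derivation follows ideas from the theory of anisotropic interaction energies [4], where loss of dimension is also known [15]. The contribution here is the passage from such models to the control problem, including the exact planar structure, the three-dimensional criterion and the dependence on $\varepsilon$. The results are asymptotic, and we do not verify that Example 3 of [12] lies in their range.

Section 2 collects notation and constructs the model solutions. Section 3 reduces the optimality system to a potential problem, and section 4 determines the multiplier. Section 5 treats Lavrentiev parameters above the threshold. Section 6 contains the example with smooth data.

## 2. Basics.

**2.1. Assumptions and notation.** The domain $\Omega$ is bounded, and it is convex or of class $C^{1,1}$. We assume $\alpha>0$, $d\in C^3(\mathbb R)$, $d'\ge0$ and $y_d\in C^{0,1}(\bar\Omega)$. We put $Y=H^2(\Omega)\cap H_0^1(\Omega)$, which embeds into $C^{0,1/2}(\bar\Omega)$. The uniform probability measure on the unit sphere $\mathbb S$ is written $d\omega$.

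The fundamental solutions of $\Delta$ and $\Delta^2$ are

$$
N=\frac{\log|x|}{2\pi},\quad E=\frac{|x|^2(\log|x|-1)}{8\pi}\quad(n=2),\qquad
N=-\frac1{4\pi|x|},\quad E=-\frac{|x|}{8\pi}\quad(n=3).
$$

We also regard $N$ as a function of $|x|$. We have $\Delta E=N$ and, with $\hat x=x/|x|$,

$$
D^2E=\tfrac12N I+\tfrac1{8\pi}(2\hat x\otimes\hat x-I)\quad(n=2),\qquad
D^2E=\tfrac12N\,(I-\hat x\otimes\hat x)\quad(n=3).\tag{2.1}
$$

Two standard facts will be used. The first is the Maria–Frostman maximum principle [14]: if $\mu\ge0$ has compact support, a lower bound for $N*\mu$ on $\operatorname{supp}\mu$ holds on all of $\mathbb R^n$.

Secondly, let $\eta$ be a compactly supported signed measure that annihilates affine functions. Then

$$
\int E*\eta\,d\eta=\|N*\eta\|_{L^2(\mathbb R^n)}^2=\|D^2E*\eta\|_{L^2(\mathbb R^n)}^2.\tag{2.2}
$$

By the Sobolev–Poincaré inequality on dyadic balls, $E*\eta$ therefore differs from an affine function by at most

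$$
C\|N*\eta\|_{L^2(\mathbb R^n)}(1+|x|^2).\tag{2.3}
$$

**2.2. Potentials of ellipsoids.** Let $a_1,\dots,a_n\ge0$, with at most one of them zero. Let $K$ be the image of the closed unit ball under $\operatorname{diag}(a_i)$, and let $\nu_K$ be the image of $d\omega$. This is the classical equilibrium measure of $K$. For a segment in the plane it is the arcsine law. For a flat ellipse in $\mathbb R^3$ its density is proportional to $(1-x_1^2/a_1^2-x_2^2/a_2^2)^{-1/2}$. Put

$$
h(\omega)=\Big(\sum_i a_i^2\omega_i^2\Big)^{1/2},\qquad
H_i(K)=-\int_{\mathbb S}\omega_i^2\,N(h(\omega))\,d\omega .
$$

**Lemma 2.1.** *We have*

$$
E*\nu_K(x)=E*\nu_K(0)-\tfrac12\sum_iH_i(K)x_i^2+S_K(x),
$$

*where $S_K$ vanishes on $K$ and is positive elsewhere. Moreover, $S_K(tx)\le t^2S_K(x)$ for $0\le t\le1$, and $S_{rK}(rx)=r^{4-n}S_K(x)$ for $r>0$.*

*Proof.* We have $E(x)=\int_{\mathbb S}G(x\cdot\omega)\,d\omega$. Here $G(t)=-|t|/4\pi$ if $n=3$. If $n=2$, then $G''(t)=\frac1{2\pi}\log(2|t|)$ and $G(0)=G'(0)=0$. In that case both sides are radial, vanish at the origin and have Laplacian $N$.

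The image of $\nu_K$ under $x\mapsto x\cdot\omega$ is a probability measure $\rho_h$ on $[-h,h]$, with $h=h(\omega)$. It is the arcsine law for $n=2$ and the uniform law for $n=3$. Hence

$$
G*\rho_h(t)=G*\rho_h(0)+\tfrac12N(h)t^2+F_h(t),
$$

where $F_h\in C^1$ vanishes on $[-h,h]$, and for $|t|>h$

$$
F_h''(t)=\tfrac1{2\pi}\operatorname{arcosh}(|t|/h)\quad(n=2),\qquad F_h''(t)=\tfrac1{4\pi h}\quad(n=3).
$$

Set $S_K(x)=\int_{\mathbb S}F_{h(\omega)}(x\cdot\omega)\,d\omega$. The assertions follow because $h$ is the support function of $K$ and $F_h''$ is nondecreasing in $|t|$. ∎

**Lemma 2.2.** *Let $0<\lambda_1\le\dots\le\lambda_n$ and $m>0$. Define $r$ and $K$ as follows.*

*(i) For $n=2$, let*

$$
\theta=\min\Big\{1,\frac{4\pi(\lambda_2-\lambda_1)}m\Big\},\qquad a_{1,2}=1\pm\theta,\qquad r=\exp\Big(-\frac\theta2-\frac{4\pi\lambda_1}m\Big).
$$

*(ii) For $n=3$, let $r=m$, and let $(a_1^2,a_2^2,a_3^2)$ be the unique minimizer over $b\in[0,\infty)^3$ of*

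$$
\sum_i\lambda_ib_i-\frac1{2\pi}\int_{\mathbb S}\Big(\sum_ib_i\omega_i^2\Big)^{1/2}d\omega .\tag{2.4}
$$

*In case (ii) we have $a_1,a_2>0$, and $a_3=0$ if and only if $\lambda_3\ge\lambda_1+\lambda_2$. In both cases there is $\gamma\ge0$ with $\gamma a_n=0$ such that*

$$
S(x):=\tfrac12\sum_i\lambda_ix_i^2+m\big(E*\nu_{rK}(x)-E*\nu_{rK}(0)\big)=\tfrac12\gamma x_n^2+mr^{4-n}S_K(x/r).\tag{2.5}
$$

*In particular, $S\ge0$, $\{S=0\}=rK$ and $\Delta^2S=m\nu_{rK}$.*

*Proof.* (i) For $\omega=(\cos\varphi,\sin\varphi)$, the support function of $rK$ is $r|1+\theta e^{2i\varphi}|$. Its logarithm has the Fourier series $\log r+\theta\cos2\varphi+\cdots$. Thus

$$
H_{1,2}(rK)=-\tfrac1{4\pi}(\log r\pm\theta/2),
$$

and Lemma 2.1 gives (2.5) with $\gamma=\lambda_2-\lambda_1-m\theta/4\pi$.

(ii) The function (2.4) is continuous, coercive and strictly convex. If two of the $b_i$ vanish, its one-sided derivatives in those directions equal $-\infty$. So at most one $a_i$ vanishes. The optimality conditions read $\lambda_i\ge H_i(K)$, with equality if $a_i>0$.

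Let $\{i,j,l\}=\{1,2,3\}$. If $K$ is solid, then $\operatorname{diag}(H_i)=-D^2E*\nu_K(0)$, and (2.1) gives

$$
\lambda_j+\lambda_l-\lambda_i=\frac1{4\pi}\int\frac{x_i^2}{|x|^3}\,d\nu_K>0 .
$$

If $a_i=0$, use polar coordinates about the $i$-th axis. They show that $H_j+H_l-H_i$ is a multiple of $\int_0^\pi(\sin^2\varphi-\cos^2\varphi)\,d\varphi=0$. Then $\lambda_i\ge\lambda_j+\lambda_l$, so $i=3$. This proves the dichotomy. Finally, $mH_i(mK)=H_i(K)$ yields (2.5). ∎

## 3. Optimality conditions and first contact.

**3.1. First-order optimality.** We call $(y,u,q,\mu)$ *stationary* if $(u,y)\in L^2(\Omega)\times Y$ is feasible for $(P_\varepsilon)$, $q\in L^2(\Omega)$, and

$$
u=q-\varepsilon\mu,\qquad \Delta q=\mu+d'(y)q+\frac{y-y_d}\alpha .\tag{3.1}
$$

The second equation is tested with functions in $Y$. Here $\mu$ is a finite signed measure, which lies in $L^2$ if $\varepsilon>0$. Its positive and negative parts are concentrated where $y+\varepsilon u$ equals $y_b$ and $y_a$, respectively. The usual Lagrange multiplier is $\alpha\mu$.

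Local solutions are stationary. For $\varepsilon=0$ this holds because the constraint is convex in $y$ and $y=0$ is a Slater point. For $\varepsilon>0$ it follows from the substitution $v=\varepsilon u+y$ of [12]. In the latter case $q\in Y$ and

$$
\varepsilon^2\mu=(y+\varepsilon q-y_b)_+-(y_a-y-\varepsilon q)_+ .\tag{3.2}
$$

**Lemma 3.1.** *Consider stationary points for which $\|u\|_{L^2}$, $\|y_d\|_{C^{0,1}}$, $y_b$ and $1/y_b$ are bounded. For all sufficiently small $\varepsilon\ge0$,*

$$
\|y\|_{H^2}+|\mu|(\Omega)+\|q\|_{L^2}\le C .
$$

*If $\varepsilon>0$, then also*

$$
y_a-C\varepsilon\le y\le y_b+C\varepsilon,\qquad \|q\|_{L^\infty}+\varepsilon\|\mu\|_{L^\infty}\le C,\tag{3.3}
$$

*and on each compact subset of $\Omega$*

$$
|\nabla q|+\varepsilon|\nabla\mu|\le C\varepsilon^{-1/2}.\tag{3.4}
$$

*Proof.* The bound for $y$ is standard, since $d$ is monotone. Testing (3.1) with $y$ gives

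$$
\min\{y_b,|y_a|\}\,|\mu|(\Omega)\le\int(y+\varepsilon u)\,d\mu\le C+C\varepsilon|\mu|(\Omega).
$$

This bounds $\mu$, and $q$ is then bounded in $L^2$ by duality.

Let $\varepsilon>0$. Since $y-\varepsilon\Delta y=y+\varepsilon u-\varepsilon d(y)$, the maximum principle gives the first part of (3.3). By (3.2), it follows that $\mu\ge0$ on $\{q>C\}$ and $\mu\le0$ on $\{q<-C\}$. Hence $\Delta q$ is bounded below on the first set and above on the second. The maximum principle bounds $q$, and then (3.2) bounds $\varepsilon\mu$.

Now $|\Delta q|\le C/\varepsilon$, so the gradient estimate on balls of radius $\sqrt\varepsilon$ bounds $\nabla q$. The function $y_b+C\varepsilon-y$ is nonnegative, has bounded Laplacian, and is $O(\varepsilon)$ where $\mu>0$. On the same balls, Harnack's inequality and the gradient estimate give $|\nabla y|\le C\sqrt\varepsilon$ at such points. The same holds where $\mu<0$. Differentiating (3.2) completes the proof. ∎

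In particular, every weak limit of these multipliers as $\varepsilon\downarrow0$ has a locally bounded potential, and therefore has no atoms in $\Omega$.

**3.2. First contact.** Our hypothesis is local. It allows other parts of the active set elsewhere, and it involves no second order condition.

**Assumption 3.1.** *The quadruples $(y_k,u_k,q_k,\mu_k)$ are stationary for data $\varepsilon_k\ge0$, $y_{b,k}$ and $y_{d,k}$, and the following hold.*

*(a) We have $\varepsilon_k\to0$, $y_{b,k}\to b>0$, and $y_k\to y_*$ uniformly. The $u_k$ are bounded in $L^2$ and the $y_{d,k}$ in $C^{0,1}$.*

*(b) There are $c>0$ and a ball $B\Subset\Omega$, with center $x_*$ and radius at most $1/4$, such that $y_*(x_*)=b$ and $0\le y_*(x)\le b-c|x-x_*|^2$ in $B$.*

*(c) The measure $\mu_k$ does not vanish identically on $B$.*

We usually drop the index $k$, which is taken large. All limits refer to $k\to\infty$, and constants are independent of $k$.

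By Lemma 3.1, the lower bound is inactive in $B$, and the compact set

$$
\mathcal A=\{x\in\bar B:\ y+\varepsilon u=y_b\}
$$

shrinks to $x_*$. Through section 5, $\mu\ge0$ denotes the restriction of the multiplier to $B$. We write $m>0$ for its mass and $\xi$ for its barycenter, and put $\varrho=\operatorname{diam}\mathcal A$.

The next result covers the situation of the introduction. Let $j(y)=J(-\Delta y+d(y),y)$ on $Y$, and let $e_*\in Y^*$ be evaluation at $x_*$.

**Proposition 3.1.** *Suppose that $j'(y_*)=0$, that $j''(y_*)$ is coercive, and that $\min y_*>y_a$. Let $b=\max y_*>0$ be attained only at $x_*$, with negative definite Hessian. Let $y_b=b-\delta$, where $\delta\downarrow0$ and $0\le\varepsilon=o(\delta)$.*

*Then $(P_\varepsilon)$ has local solutions converging to $y_*$ in $Y$. Any such sequence eventually satisfies Assumption 3.1 and has no active points outside $B$. Moreover,*

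$$
m=(1+o(1))\,\delta/\kappa,\qquad \kappa=\alpha\langle e_*,j''(y_*)^{-1}e_*\rangle>0 .
$$

*Proof.* The control belonging to $y_*$ is bounded, so $(1-2\delta/b)y_*$ is feasible. Minimize $j$ over the feasible states in a small closed ball about $y_*$ on which $j$ is strongly convex. This set is weakly compact, and the minimizers lie within $O(\delta)$ of $y_*$. Hence they are local solutions.

For any sequence as in the statement, Lemma 3.1 shows that the whole active set shrinks to $x_*$. It also gives $\|\varepsilon\mu\|_{L^2}^2\le C\varepsilon m$ if $\varepsilon>0$. By (3.1),

$$
j'(y)v=-\alpha\int v\,d\mu-\alpha\int\varepsilon\mu\,(-\Delta v+d'(y)v)\,dx .
$$

Thus $j'(y)=-\alpha me_*+o(m+\delta)$ in $Y^*$, and

$$
y=y_*-\alpha m\,j''(y_*)^{-1}e_*+o(m+\delta)\quad\text{uniformly}.
$$

Evaluation at $x_*$, where $y\le y_b+C\varepsilon$, gives $\kappa m\ge\delta-o(m+\delta)$. In particular $m>0$. Evaluation at an active point, where $y\ge y_b-C\varepsilon$, gives $\kappa m\le\delta+o(m+\delta)$. ∎

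For $d=0$ these hypotheses, together with simplicity of the eigenvalues of the Hessian, are generic. They hold on an open dense subset of the Lipschitz targets with $\min y_*>y_a$ and $\max y_*>0$. Indeed, $y_d\mapsto y_*$ is continuous into $C(\bar\Omega)\cap C^2_{\rm loc}$, and adding $\varphi+\alpha\Delta^2\varphi$ to $y_d$ adds any given $\varphi\in C_c^\infty(\Omega)$ to $y_*$.

**3.3. Reduction to a potential problem.** Let Assumption 3.1 hold. Put $s=y_b-y$, and define the regular parts $\phi$ and $\psi$ by

$$
s=\phi+E*\mu-\varepsilon N*\mu,\qquad q=\psi+N*\mu\qquad\text{in }B.\tag{3.5}
$$

**Lemma 3.2.** *On compact subsets of $B$, the functions $\phi$, $\psi$ and $N*\mu$ are bounded in $C^{2,1/2}$, $C^{0,1/2}$ and $L^\infty$, respectively. Moreover, $m\to0$ and $\phi\to b-y_*$ in $C^2_{\rm loc}(B)$. If $\varepsilon=0$, then $s$ is locally bounded in $C^{1,1}$ and*

$$
N*\mu\ge-\max_{\mathcal A}\Delta\phi\quad\text{in }\mathbb R^n.\tag{3.6}
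$$

*Proof.* In $B$ we have

$$
\Delta\psi=d'(y)q+\frac{y-y_d}\alpha,\qquad \Delta\phi=\psi-d(y).\tag{3.7}
$$

By Lemma 3.1, both $\phi$ and $\psi$ are bounded in $L^2(B)$. Interior estimates bound $\psi$ in $H^2_{\rm loc}\subset C^{0,1/2}_{\rm loc}$, and then $\phi$ in $C^{2,1/2}_{\rm loc}$. If $\varepsilon>0$, then $N*\mu=q-\psi$ is locally bounded by (3.3).

If $\varepsilon=0$, we argue as in [3]. The function $\Delta\phi+N*\mu$ is an upper semicontinuous representative of $\Delta s$. It is nonnegative on $\mathcal A$, since otherwise $s$ would be strictly superharmonic near a minimum point. The Maria–Frostman principle gives (3.6). Also $N*\mu\le0$ in $B$, and (2.1) then bounds $D^2s$.

In both cases $m|N(\varrho)|\le C$ and $\varrho\to0$, so $m\to0$. Therefore $\phi-s\to0$ locally uniformly, and the convergence in $C^2$ follows by compactness. ∎

The matrix $\Lambda=-D^2y_*(x_*)$ thus exists and is positive definite. We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_n$. The eigenvalues $\hat\lambda_i$ of $D^2\phi(\xi)$ converge to them. Further, $w=\phi+E*\mu$ satisfies

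$$
w\ge-C\varepsilon\ \text{ near }x_*,\qquad w\le C\varepsilon\ \text{ on }\mathcal A.\tag{3.8}
$$

**Lemma 3.3.** *If $n=3$, then $\varrho\le C(m+\sqrt\varepsilon)$. If $n=2$, then*

$$
\varrho^2\Big(\lambda_1-o(1)-\frac m{4\pi}\log\frac1\varrho\Big)\le C\varepsilon.\tag{3.9}
$$

*Proof.* Choose points $p\pm\frac\varrho2e\in\mathcal A$ with $|e|=1$. By (3.8),

$$
C\varepsilon\ge w(p+\tfrac\varrho2e)+w(p-\tfrac\varrho2e)-2w(p)=\int_{-\varrho/2}^{\varrho/2}\big(\tfrac\varrho2-|t|\big)\,w_{ee}(p+te)\,dt .
$$

The contribution of $\phi$ is at least $(\lambda_1-o(1))\varrho^2/4$. For $n=3$, each translate of $E$ contributes at least $-\varrho/8\pi$, because $E$ is Lipschitz. For $n=2$, we have $E_{ee}\ge\frac1{4\pi}\log|x|-\frac1{8\pi}$, so each translate contributes at least $\frac{\varrho^2}{16\pi}(\log\varrho-C)$. Integrate with respect to $\mu$. ∎

## 4. Structure of the multiplier.

**4.1. The equilibrium law.** We first treat Lavrentiev parameters below the threshold, that is,

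$$
\liminf\frac m{8\pi}\log\frac1\varepsilon>\lambda_1\quad(n=2),\qquad \frac\varepsilon{m^2}\to0\quad(n=3).\tag{4.1}
$$

This includes $\varepsilon=0$. Let $r$, $K$ and $S$ be given by Lemma 2.2, applied to $m$ and to the eigenvalues of $D^2\phi(\xi)$ if $n=2$, or of $\Lambda$ if $n=3$. The coordinate axes are taken along the corresponding eigenvectors.

For $n=3$, the ellipsoid $K$ does not depend on $k$. For $n=2$ and $\lambda_1<\lambda_2$, it is eventually the segment $[-2,2]\times\{0\}$.

**Theorem 4.1.** *Let Assumption 3.1 and (4.1) hold. Let $\nu$ and $\tilde{\mathcal A}$ be the images of $\mu/m$ and $\mathcal A$ under $x\mapsto(x-\xi)/r$. Then*

$$
\|N*(\nu-\nu_K)\|_{L^2(\mathbb R^n)}\to0,
$$

*and $\nu-\nu_K\to0$ weakly. The Hausdorff distance between $\operatorname{conv}\tilde{\mathcal A}$ and $K$ tends to zero.*

*Proof.* *Step 1: rescaling.* Put

$$
W(x)=\frac{w(\xi+rx)}{mr^{4-n}},\qquad \tilde S(x)=\frac{S(rx)}{mr^{4-n}},\qquad\eta=\nu-\nu_K .
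$$

Let $\mathcal B$ be the closed ball about $0$ of radius $\varrho/r+\operatorname{diam}K$. It contains $K$ and $\tilde{\mathcal A}$. The measure $\eta$ annihilates affine functions, and

$$
W=\tilde S+L+E*\eta+R\quad\text{on }\mathcal B,\tag{4.2}
$$

where $L$ is affine and $R$ is the rescaled Taylor remainder of $\phi$. For $n=2$, rescaling $E$ also produces a multiple of $|x|^2*\eta$, which is constant.

We claim that $\sup_{\mathcal B}|R|\to0$ and $\varepsilon/(mr^{4-n})\to0$. For $n=3$ this follows from $\varrho\le Cm$, Lemma 3.2 and (4.1).

For $n=2$, we have $m\log(1/r)\to4\pi\lambda_1$. Thus every positive power of $r$ is $o(m)$, and (4.1) gives $\varepsilon\le r^{2+\beta}$ for some $\beta>0$. If $\varrho>r^{9/10}$, the bracket in (3.9) is at least $\lambda_1/20$. Then $\varrho^2\le C\varepsilon$, which is a contradiction. Hence $\varrho\le r^{9/10}$, and the $C^{2,1/2}$ bound gives $|R|\le Cr^{9/4}/(mr^2)\to0$.

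By (3.8), it follows that

$$
W\ge-o(1)\ \text{ on }\mathcal B,\qquad W\le o(1)\ \text{ on }\tilde{\mathcal A}.\tag{4.3}
$$

*Step 2: the measures.* Integrate (4.2) against $\eta$. Since $\tilde S=0$ on $K$, formula (2.2) gives

$$
\|N*\eta\|_{L^2}^2+\int\tilde S\,d\nu+\int W\,d\nu_K=\int W\,d\nu-\int R\,d\eta\le o(1).
$$

As $\tilde S\ge0$ and $W\ge-o(1)$, both $\|N*\eta\|_{L^2}$ and $\int W\,d\nu_K$ tend to zero.

*Step 3: the sets.* By (2.3), after changing $L$ we have

$$
|W-\tilde S-L|\le o(1)(1+|x|^2)\quad\text{on }\mathcal B.
$$

Integration against $\nu_K$ gives $L(0)\to0$, and hence $W(0)\to0$. For $x\in\tilde{\mathcal A}$, use (4.3) and $\tilde S(x/2)\le\tilde S(x)/4$ to obtain

$$
o(1)\ge W(x)+W(0)-2W(x/2)\ge\tfrac12S_K(x)-o(1)(1+|x|^2).
$$

By Lemma 2.1, $S_K/(1+|x|^2)$ has a positive lower bound at any fixed positive distance from $K$. For $n=2$ this bound is uniform in $\theta\in[0,1]$, by continuity. Thus $\sup_{\tilde{\mathcal A}}\operatorname{dist}(\cdot,K)\to0$.

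The supports are now bounded and $\eta=\Delta(N*\eta)\to0$ in distributions, so $\eta\to0$ weakly. Hence all points of $\operatorname{supp}\nu_K$ lie within $o(1)$ of $\tilde{\mathcal A}$. Since $K=\operatorname{conv}\operatorname{supp}\nu_K$, the proof is complete. ∎

In three dimensions, the loss of dimension already occurs before the limit.

**Proposition 4.1.** *Let Assumption 3.1 hold with $n=3$, $\varepsilon=0$ and $\lambda_3>\lambda_1+\lambda_2$. For large $k$, the set $\mathcal A$ is contained in a Lipschitz graph over the $(x_1,x_2)$-plane.*

*Proof.* By (2.1), $E_{33}\ge N/2$. Together with (3.6), this gives

$$
s_{33}\ge\tfrac12(\lambda_3-\lambda_1-\lambda_2)-o(1)\ge c>0
$$

almost everywhere in $B_{2\varrho}(\xi)$. The function $s_3$ is Lipschitz and vanishes on $\mathcal A$. Hence $c|p_3-p_3'|\le C|(p_1,p_2)-(p_1',p_2')|$ for all $p,p'\in\mathcal A$. ∎

**4.2. The planar slit.** Theorem 4.1 would still allow a thin domain, many components or a Cantor set. In the plane we can exclude all of these.

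**Theorem 4.2.** *Let Assumption 3.1 hold with $n=2$, $\varepsilon=0$ and $\lambda_1<\lambda_2$. For large $k$ the following hold.*

*(i) The set $\mathcal A$ equals $\operatorname{supp}\mu$ and is a single arc. Its arclength parametrization $z:[-\ell/2,\ell/2]\to\mathcal A$ is bounded in $C^{2,1}$. Its tangent converges uniformly to the eigendirection of $\lambda_1$.*

*(ii) The length of the arc is*

$$
\ell=4\exp\Big(-\frac12-\frac{4\pi\hat\lambda_1}m\Big)\big(1+O(\ell/m)\big).
$$

*(iii) There is a continuous function $\chi$ with $|\chi|\le C\ell/m$ such that*

$$
d\mu=\frac{m\,(1+\chi(t))}{\pi\sqrt{\ell^2/4-t^2}}\,dt .
$$

*(iv) The control belongs to $C^{0,1/2}_{\rm loc}(B)$ and has no larger Hölder exponent near either tip. On $\mathcal A$ it converges uniformly to $u_*(x_*)-2\lambda_1$, where $u_*=-\Delta y_*+d(y_*)$.*

*Proof.* We use the eigenvectors of $\Lambda$ as axes and identify $\mathbb R^2$ with $\mathbb C$. By (3.9),

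$$
\varrho\le e^{-c/m}.\tag{4.4}
$$

*Step 1: $\phi$ is bounded in $C^{3,1}$ near $x_*$.* Put $\beta=2d'(y)$, which is uniformly Lipschitz there. From (3.7),

$$
\Delta^2\phi=\beta\,N*\mu+f_0,\qquad
f_0=\beta\psi-d'(y)d(y)-d''(y)|\nabla y|^2+\frac{y-y_d}\alpha .
$$

The function $f_0$ is bounded in $C^{0,1/2}$. The kernel $E_3=|x|^4(\log|x|-\frac32)/128\pi$ satisfies $\Delta^2E_3=N$, so

$$
\Delta^2\big(\phi-E_3*(\beta\mu)\big)=f_0+\int\big(\beta(x)-\beta(\zeta)\big)N(x-\zeta)\,d\mu(\zeta).
$$

The gradient of the last integral is bounded by $C(m+|N|*\mu)\le C$. The same bound holds for $D^4E_3*(\beta\mu)$. The Schauder estimate proves the claim.

*Step 2: $\mathcal A$ lies on a flat graph.* Put $T_\phi=\phi_{11}-\phi_{22}+2i\phi_{12}$ and

$$
U=\Delta\phi+N*\mu,\qquad T(x)=T_\phi(x)+\frac1{4\pi}\int\frac{x-\zeta}{\bar x-\bar\zeta}\,d\mu(\zeta).
$$

Since $\mu$ has no atoms, $T$ is continuous. On $\operatorname{conv}\mathcal A$ we have $T=\lambda_1-\lambda_2+o(1)$, and $U\ge-o(1)$ by (3.6).

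By (2.1) and Fubini's theorem, the derivative of $\nabla s$ along any line with unit direction $e$ is $\frac12(Ue+T\bar e)$. Let $p\ne p'$ be points of $\mathcal A$, let $e=(p'-p)/|p'-p|$, and let $\langle\cdot\rangle$ denote the mean over $[p,p']$. Since $\nabla s$ vanishes at both ends, $\langle T\rangle=-\langle U\rangle e^2$. The lower bound for $U$ fixes the sign of $\langle U\rangle$, and so

$$
\langle U\rangle=|\langle T\rangle|,\qquad e^2=-\frac{\langle T\rangle}{|\langle T\rangle|}=1+o(1).\tag{4.5}
$$

Thus $\mathcal A$ is a graph over a subset of the $x_1$-axis, with Lipschitz constant $o(1)$.

*Step 3: there are no gaps.* Suppose that $p,p'\in\mathcal A$, $p_1<p_1'$, and no point of $\operatorname{supp}\mu$ has its first coordinate in $(p_1,p_1')$. Let $g(t)=s(p+te)$ for $0\le t\le|p'-p|$. Then $g\ge0$ is of class $C^{1,1}$, and $g=g'=0$ at both ends.

The fourth derivative $\partial_e^4E$ is homogeneous of degree $-2$ and equals $-1/(4\pi|x|^2)$ on $\mathbb Re$. It is therefore at most $-1/(8\pi|x|^2)$ in a double cone of fixed aperture about that line. By Step 2, $x-\zeta$ lies in this cone whenever $x$ is on the open chord and $\zeta\in\operatorname{supp}\mu$. Step 1 and (4.4) now give

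$$
g''''\le C-\frac m{8\pi\varrho^2}<0
$$

in the open interval. So $g''$ is strictly concave. It is also orthogonal to affine functions, and hence changes sign at least twice. Its sign pattern must be $-,+,-$. Then $g<0$ for small $t>0$, which is a contradiction.

It follows that $\mathcal A=\operatorname{supp}\mu$ is a graph over an interval. This interval is not a point, because $\mu$ has no atoms.

*Step 4: regularity of the arc.* By (4.5) and the continuity of $T$, the arc is $C^1$. Its arclength parametrization satisfies

$$
z'=F(T\circ z),\qquad F(T)=\sqrt{-T/|T|},\tag{4.6}
$$

and $F$ is smooth near $\lambda_1-\lambda_2$. We regard $\mu$ as a measure in the parameter and put

$$
Z(t,t')=\frac{z(t)-z(t')}{t-t'}=\int_0^1z'\big(t'+\vartheta(t-t')\big)\,d\vartheta=1+o(1).
$$

Then

$$
T(z(t))=T_\phi(z(t))+\frac1{4\pi}\int\frac{Z(t,t')}{\overline{Z(t,t')}}\,d\mu(t').\tag{4.7}
$$

The modulus of continuity $M_1$ of $z'$ is also a modulus of continuity of $Z(\cdot,t')$. Hence (4.6) and (4.7) give $M_1(h)\le Ch+CmM_1(h)$. As $m\to0$, the function $z'$ is uniformly Lipschitz.

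Next, $\partial_tZ=(z'(t)-Z)/(t-t')$ is bounded, and it is continuous for $t\ne t'$. Since $\mu$ has no atoms, the right-hand side of (4.7) is $C^1$. Thus $z\in C^2$ and

$$
\partial_tZ=\int_0^1\vartheta\,z''\big(t'+\vartheta(t-t')\big)\,d\vartheta .
$$

Differentiating (4.6) and (4.7) and using Step 1, we find $M_2(h)\le Ch+CmM_2(h)$ for the modulus $M_2$ of $z''$. This proves (i). It also shows that $Z(\cdot,t')$ and $T\circ z$ are uniformly bounded in $C^{1,1}$.

*Step 5: an integral equation.* Let $p'\to p$ along the arc in (4.5). The integral $\int_0^1\log|1+\vartheta a|\,d\vartheta$ is bounded below uniformly in $a\in\mathbb C$. Therefore

$$
\log|p-\zeta|-C\le\langle\log|\cdot-\zeta|\rangle\le0,
$$

and dominated convergence gives $\langle U\rangle\to U(p)$. Hence $U=|T|$ on $\mathcal A$. This means that

$$
\frac1{2\pi}\int\log|t-t'|\,d\mu(t')=V(t):=(|T|-\Delta\phi)(z(t))-\frac1{2\pi}\int\log|Z(t,t')|\,d\mu(t'),\tag{4.8}
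$$

and $V$ is bounded in $C^{1,1}$.

To compute $V(0)$, note that $Z=z'(0)+O(\ell)$. At $z(0)$, equations (4.6) and (4.7) give $|T_\phi|=|T|+m/4\pi+O(m\ell)$. Moreover, $\Delta\phi-|T_\phi|$ is twice the smaller eigenvalue of $D^2\phi$. Thus

$$
V(0)=-2\hat\lambda_1-\frac m{4\pi}+O(\ell).\tag{4.9}
$$

*Step 6: solving the equation.* Substitute $t=\frac\ell2\cos\varphi$ and expand $V=V_0+\sum_{i\ge1}V_i\cos i\varphi$. The second derivative of $V$ with respect to $\varphi$ is $O(\ell)$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$
\sum_{i\ge1}i|V_i|\le C\ell,\qquad V_0=V(0)+O(\ell).
$$

Insert the expansion

$$
\log|t-t'|=\log\frac\ell4-2\sum_{i\ge1}\frac{\cos i\varphi\,\cos i\varphi'}i
$$

into (4.8) and compare Fourier coefficients. This yields

$$
\frac m{2\pi}\log\frac\ell4=V_0,\qquad
d\mu=\frac1\pi\Big(m-2\pi\sum_{i\ge1}iV_i\cos i\varphi\Big)d\varphi\quad\text{on }[0,\pi].
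$$

By (4.4), $\ell/m\to0$. Together with (4.9), this proves (ii) and (iii).

Finally, $u=\psi+N*\mu$, and $\psi\in C^1$ by (3.7). For fixed $k$, (iii) shows that $\mu(B_h(x))=O(h^{1/2})$ uniformly in $x$. This implies $N*\mu\in C^{0,1/2}$. At each tip, $\mu(B_h)$ is also bounded below by a multiple of $h^{1/2}$. This excludes a larger exponent $\gamma$, which would give $\mu(B_h)=O(h^\gamma)$.

On the arc, $u=d(y_b)+|T|\to d(b)+\lambda_2-\lambda_1$, whereas $u_*(x_*)=d(b)+\lambda_1+\lambda_2$. This proves (iv). ∎

In the setting of Proposition 3.1, the length is $\ell=\exp(-(4\pi\kappa\lambda_1+o(1))/\delta)$. The control develops a spike whose depth tends to $2\lambda_1$, however small $\delta$ is.

Slits are also stable. Let $d=0$, and fix a target satisfying the hypotheses of Proposition 3.1 with $\lambda_1<\lambda_2$. Consider the pairs $(y_d,y_b)$ near this target and the value $b$ for which the unconstrained solution is infeasible. For all of them the active set is a single arc, since a sequence of exceptions would satisfy Assumption 3.1. So there is a nonempty open set of data in $C^{0,1}(\bar\Omega)\times\mathbb R$ for which the active set is neither finite nor the closure of a domain.

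## 5. Lavrentiev parameters above the threshold.

We now describe what is seen when $\varepsilon$ is small but does not resolve the active set.

**Theorem 5.1.** *Let Assumption 3.1 hold with $\varepsilon>0$. Suppose that one of the following holds:*

- *$n=2$ and $\frac m{8\pi}\log\frac1\varepsilon\to\tau<\lambda_1$;*
- *$n=3$ and $\varepsilon/m^2\to\infty$, in which case we put $\tau=0$.*

*Let $Q(x)=\frac12x\cdot(\Lambda-\tau I)x$, and define $c_k>0$ by $\int(c_k-Q)_+\,dx=m\varepsilon^2$. For large $k$, the set $\mathcal A$ is a strictly convex body with $C^2$ boundary, and $\mu>0$ in its interior. There are points $x_k\to x_*$ such that*

$$
\sup_{x\in B}\big|\varepsilon^2\mu(x)-\big(c_k-Q(x-x_k)\big)_+\big|=o(c_k).
$$

*In particular, for $n=2$,*

$$
\max_B\mu=\frac{1+o(1)}\varepsilon\,\sqrt{\frac m\pi}\,\big((\lambda_1-\tau)(\lambda_2-\tau)\big)^{1/4}.
$$

*Proof.* Lemma 3.3 gives $\varrho\le C\sqrt\varepsilon$. For $n=2$ this is because the bracket in (3.9) is at least $\lambda_1-\tau-o(1)$ whenever $\varrho\ge\sqrt\varepsilon$.

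The functions $\tilde\mu(x)=\varepsilon\mu(\xi+\sqrt\varepsilon x)$ are therefore supported in a fixed ball. They are uniformly Lipschitz by (3.4), and their integrals $m\varepsilon^{1-n/2}$ tend to zero. Hence $\tilde\mu\to0$ in $C^{0,1/2}$.

By (3.2) and (3.5), we have $\varepsilon^2\mu=(-\sigma)_+$ and $\mathcal A=\{\sigma\le0\}$, where

$$
\sigma=s-\varepsilon q=\phi-\varepsilon\psi+(E-2\varepsilon N)*\mu .
$$

Put $\tau_k=\frac m{8\pi}\log\frac1\varepsilon$ for $n=2$ and $\tau_k=0$ for $n=3$. Then (2.1) gives

$$
D^2\sigma(\xi+\sqrt\varepsilon x)=D^2(\phi-\varepsilon\psi)(\xi+\sqrt\varepsilon x)-\tau_kI+D^2\big((E-2N)*\tilde\mu\big)(x).\tag{5.1}
$$

By (3.4), (3.7) and the Schauder estimate, $\varepsilon|D^2\psi|\le C\sqrt\varepsilon$. The last term of (5.1) tends to zero locally uniformly. Thus $D^2\sigma\to\Lambda-\tau I$ uniformly on $B_{R\sqrt\varepsilon}(\xi)$, for each fixed $R$.

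Since $\sigma$ takes negative values, this proves the assertions on $\mathcal A$. Let $x_k$ be the minimum point of $\sigma$, and put $c_k'=-\sigma(x_k)=\varepsilon\max\tilde\mu=o(\varepsilon)$. On the balls above,

$$
\sigma=-c_k'+(1+o(1))\,Q(x-x_k).
$$

Integrating $(-\sigma)_+$ gives $c_k'/c_k\to1$, and the uniform estimate follows. For $n=2$ we use $\int(c-Q)_+\,dx=\pi c^2/\sqrt{\det(\Lambda-\tau I)}$. ∎

In the plane, the axes of the cap have the ratio $\sqrt{(\lambda_2-\tau)/(\lambda_1-\tau)}$. It grows only through $\log(1/\varepsilon)$, and it diverges as $\tau\uparrow\lambda_1$ if $\lambda_1<\lambda_2$. The spike thus narrows and slowly elongates until $\varepsilon$ reaches $\exp(-8\pi\lambda_1/m)$ on the logarithmic scale. Beyond that, Theorem 4.1 gives the arcsine law. We do not analyze the planar transition $\tau=\lambda_1$. In three dimensions the transition can be described as well.

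**Proposition 5.1.** *Let Assumption 3.1 hold with $n=3$ and $m/\sqrt\varepsilon\to m_0\in(0,\infty)$. Then $\varepsilon\mu(\xi+\sqrt\varepsilon\,\cdot)$ converges uniformly. Its limit is the unique compactly supported continuous function $g$ with mass $m_0$ and barycenter $0$ such that, for some affine $L$,*

$$
g=\big(L-\tfrac12x\cdot\Lambda x-(E-2N)*g\big)_+ .
$$

*Proof.* As above, the $\tilde\mu$ have supports in a fixed ball and are precompact in $C^{0,1/2}$. By (5.1), the functions $\varepsilon^{-1}\sigma(\xi+\sqrt\varepsilon\,\cdot)$ have locally bounded Hessians. They are bounded below, and they are nonpositive somewhere in a fixed ball. Hence they converge along a subsequence, and (5.1) yields the equation.

Let $\eta$ be the difference of two solutions. It annihilates affine functions, so monotonicity of the positive part and (2.2) give

$$
0\ge\int\eta\,(E-2N)*\eta\,dx=\|N*\eta\|_{L^2}^2+2\|\nabla N*\eta\|_{L^2}^2 .
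$$

Hence $\eta=0$. ∎

## 6. An example with smooth data.

The depth of the spike in Theorem 4.2 is set by $\lambda_1$, while its width can be made arbitrarily small by reducing $m$. This limits the regularity that smooth data can guarantee.

**Theorem 6.1.** *Let $n=2$, $d=0$ and $y_b=-y_a=1$, and let $M$ be any modulus of continuity. There is $y_d\in C^\infty(\bar\Omega)$ such that the optimal controls $u$ of $(P_0)$ and $u_\varepsilon$ of $(P_\varepsilon)$ have the following properties.*

*(i) No multiple of $M$ is a modulus of continuity of $u$. Moreover, $u$ belongs to none of the spaces $C^{0,\gamma}_{\rm loc}$, $W^{1,2+\gamma}_{\rm loc}$ and $H^{1+\gamma}_{\rm loc}$ with $\gamma>0$.*

*(ii) We have $\|u_\varepsilon-u\|_{L^2}\le C\sqrt\varepsilon$ for $0<\varepsilon\le1$, but*

$$
\limsup_{\varepsilon\to0}\frac{|\log\varepsilon|^3}{\sqrt\varepsilon}\,\|u_\varepsilon-u\|_{L^2}=\infty .
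$$

*Proof.* Assume that $0\in\Omega$. Take numbers $\Lambda_j\in(0,\frac12]$ decreasing sufficiently fast to zero. Then there is a smooth $\varphi\ge0$ that equals $\frac12\Lambda_j(t-2^{-j})^2$ near each point $2^{-j}$. Choose a smooth function $s_0$ with $0\le s_0\le1$ that equals $1$ near $\partial\Omega$ and $\varphi(x_1)+\frac12x_2^2$ near $0$. For large $j$, there are disjoint discs $B_j$ about $p_j=(2^{-j},0)$ on which $s_0$ is quadratic with eigenvalues $\Lambda_j$ and $1$.

Let $S_j$ be the function (2.5) for these eigenvalues and a small mass $m_j$, translated to $p_j$. It vanishes on a segment of length $4r_j$, where

$$
r_j=\exp\big(-\tfrac12-4\pi\Lambda_j/m_j\big),
$$

and $\Delta^2S_j=m_j\nu_j$ with the arcsine law $\nu_j$ of that segment.

Fix cutoffs $0\le\chi_j\le1$ in $C_c^\infty(B_j)$ that equal $1$ on $\frac12B_j$, and put $g_j=\chi_j(S_j-s_0)$. By (2.5), for small $m_j$ we have $\Delta^2g_j=m_j\nu_j+f_j$ with $f_j\in C_c^\infty(B_j)$, and

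$$
\|g_j\|_{H^2}+\|g_j\|_{L^\infty}+\|f_j\|_{C^j}\le C_jm_j .
$$

Choose $m_j$ so small that the disc of radius $3\sqrt{r_j}$ about $p_j$ lies in $\frac12B_j$, and

$$
(1+C_j)m_j\le2^{-j},\qquad m_j\le\Lambda_j^4,\qquad jM(\sqrt{r_j})\le\Lambda_j .
$$

Set $s=s_0+\sum g_j$. On $B_j$ this is a convex combination of $s_0$ and $S_j$, so $0\le s\le\frac32$. Moreover, $\Delta^2s=\mu+f$, where $\mu=\sum m_j\nu_j$ is concentrated on $\{s=0\}$ and $f\in C_c^\infty(\Omega)$. Put

$$
y=1-s,\qquad u=q=\Delta s,\qquad y_d=y-\alpha f .
$$

Then $(y,u,q,\mu)$ is stationary for $(P_0)$. By strict convexity it is the unique solution.

(i) On $\frac12B_j$ we have $u=1+\Lambda_j+m_jN*\nu_j$, and $N*\nu_j(p_j)=\frac1{2\pi}\log r_j$. Hence

$$
u\big(p_j+(0,\sqrt{r_j})\big)-u(p_j)\ge\frac{m_j}{4\pi}\log\frac1{r_j}\ge\Lambda_j\ge jM(\sqrt{r_j}).
$$

Since $r_j\le\exp(-\Lambda_j^{-3})$, this also excludes every Hölder exponent. The remaining spaces embed into Hölder spaces.

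(ii) By the maximum principle, every state feasible for $(P_\varepsilon)$ is feasible for $(P_0)$. The state $(I-\varepsilon\Delta)^{-1}y$ is feasible for $(P_\varepsilon)$. It lies within $\varepsilon\|u\|_{L^2}$ of $y$ in $L^2$, and its control has norm at most $\|u\|_{L^2}$. The optimal values therefore differ by $O(\varepsilon)$, and strong convexity gives the upper bound.

For the lower bound, consider the disc $B_{3r_j}(p_j)$. There, $u$ is a constant plus $m_j$ times a fixed nonconstant function of $(x-p_j)/r_j$. Its $L^2$-distance from the constants on this disc is $c_0m_jr_j$, with $c_0>0$ independent of $j$. By (3.4), the corresponding distance of $u_\varepsilon$ is at most $C_0r_j^2\varepsilon^{-1/2}$.

Define $\varepsilon_j\to0$ by $\sqrt{\varepsilon_j}=2C_0r_j/(c_0m_j)$. Then

$$
\|u_{\varepsilon_j}-u\|_{L^2}\ge\tfrac12c_0m_jr_j=c\,m_j^2\sqrt{\varepsilon_j}.
$$

Since $\Lambda_j\ge m_j^{1/4}$, we have $|\log\varepsilon_j|\ge m_j^{-3/4}$ for large $j$. Thus $m_j^2\ge|\log\varepsilon_j|^{-8/3}$, which proves the claim. ∎

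The example carries over to the clamped plate. For smooth $\Omega$, let $\Psi$ solve $\Delta^2\Psi=f$ with $\Psi=1$ and $\nabla\Psi=0$ on $\partial\Omega$. Then $s-\Psi$ solves the biharmonic obstacle problem for the smooth obstacle $-\Psi$. Hence, for general $C^\infty$ obstacles in the plane, the $C^2$-regularity of [3] and the $H^3$-regularity of [8] cannot be improved to $C^{2,\gamma}$ or $H^{3+\gamma}$ for any $\gamma>0$.
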